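# What Is a Transmitter Buffer Worth When the Receiver Can Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In real-time supervised learning, a stale feature can predict the current target better than a fresh one. The selection-from-buffer model exploits this by storing features at the transmitter and sending old ones. In this paper, we ask whether old features still need to be sent when the receiver can store features too. We consider signal-agnostic scheduling over one non-preemptive channel with i.i.d. transmission times $T$ of finite mean $\mu$, for features with a finite useful lifetime. Performance is measured by the average *gain*, i.e., the reduction in inference error relative to having no feature. For a single source, moving the buffer to the receiver never lowers the gain. Keeping a transmitter buffer as well can still help, and we determine by how much. If the error is valley-shaped in the Age of Information, we find the optimal policy that sends only fresh features, and show that a transmitter buffer multiplies its gain by at most $1+\mathbb E|T-\mu|/(2\mu)$. This factor is sharp for every $T$ with integer mean. Over all error curves and all distributions of $T$, the supremum of the factor is exactly $\kappa^*=3.146\ldots$, the larger root of $\kappa-\ln\kappa=2$. Over geometric distributions it is exactly $e/(e-1)$. These last two factors are guaranteed by policies that do not know the error curve, and no scheduler that knows it can improve them. The bound $\kappa^*$ extends to receivers that fuse features with diminishing returns, and to multiple sources sharing the channel.

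**Index Terms**—Age of Information, remote inference, scheduling, buffer management, submodularity.

## I. Introduction

A remote predictor infers a time-varying target $Y_t$ from a feature $X_{t-\delta}$ that has crossed a communication channel. The lag $\delta$ is the Age of Information (AoI) [3]. Shisher and Sun [1] showed that the inference error need not increase with $\delta$. In their leader-follower robot experiment, it falls until $\delta=25$ and rises afterwards. They therefore proposed the *selection-from-buffer* model, in which the transmitter stores features and may send an old one. In their evaluations, this reduces the error by a factor of up to three.

The receiver in that model always uses the feature that arrived last. However, a feature can grow old on either side of the channel. This raises the following question: *if the receiver can store features, how much is still gained by sending stale ones?* The contributions of this paper are summarized as follows. All results concern one non-preemptive channel with i.i.d. transmission times and signal-agnostic scheduling, and all factors refer to the reduction in error.

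- For a single source, a receiver buffer alone is always at least as good as a transmitter buffer alone. With a constant transmission time $\tau$, it can be $\tau$ times better (Theorem 1).

- For valley-shaped error curves, we solve the scheduling problem with a receiver buffer. The Gittins index of [1] is replaced by an index built from order statistics (Theorem 2). Adding a transmitter buffer is worth a factor of at most $1+\mathbb E|T-\mu|/(2\mu)<2$, which is sharp whenever $\mu$ is an integer (Theorem 3). In particular, it is worth nothing when the transmission time is constant.

- Our main result concerns arbitrary error curves. The worst-case value of the transmitter buffer, over all curves and channels, is exactly $\kappa^*=3.146\ldots$ (Theorems 4–5). Over geometric transmission times it is exactly $e/(e-1)$ (Theorem 6). The extremal curves are combs with a drifting phase, for which sending bursts of consecutive features is far better than any choice of fresh ones.

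- The upper bounds $\kappa^*$ and $e/(e-1)$ also hold when the receiver fuses its features, provided that the gain is submodular. Without submodularity the factor can be infinite. The bound $\kappa^*$ holds for any number of heterogeneous sources (Theorem 7).

### A. Related Works

Selection-from-buffer was introduced in [1] and developed for multiple channels [2], variable feature lengths [4], and two-way delay [5]. In these studies the predictor uses the most recently delivered packet. The multi-source guarantee of [2] is asymptotic in the numbers of sources and channels. For monotonic error curves, optimal threshold policies are given in [7].

The closest work on receiver memory is by Chakraborty and Sun [6]. Their receiver stores several packets, their transmitters send fresh samples in unit time over lossy links, and the benefit of memory is shown numerically. We know of no earlier comparison of the two buffer locations, or bound on the value of one buffer given the other. Delaying packets at the receiver is the classical idea of a playout buffer [8], which is all that Theorem 1(a) needs.

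Our upper bounds use the correlation-gap inequality of [9]. They also use the method of sampling independently and then discarding conflicts, known from contention resolution [10], submodular interval scheduling [11], and blocking bandits [12]. The number $1/\kappa^*\approx0.3178$ occurs in a different problem, online submodular maximization with free disposal [13]. Our lower bound hides a near-perfect cover among sets that otherwise behave independently, in the spirit of [14]. Here all the sets must be time shifts of a single set, and the obstruction comes from the channel rather than from computation.

## II. System Model and Performance Measures

### A. The Gain of a Feature

Let $\{(Y_t,X_t)\}$ be stationary. Let $p(\delta)$ be the expected inference error with a feature of age $\delta$, and let $p_\emptyset$ be the error with no feature. The predictor accepts ages in a finite set $[K]=\{1,\ldots,K\}$, and it may ignore its input. The *gain curve* is

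$$q(\delta)=\big(p_\emptyset-p(\delta)\big)^+\quad(\delta\in[K]),\qquad q(\delta)=0\quad(\delta>K).$$

For a Bayes predictor with loss $L$, $q(\delta)$ is the $L$-mutual information $I_L(Y_t;X_{t-\delta})$ of [1] on $[K]$. Minimizing the average error is equivalent to maximizing the average gain. None of our constants depends on $K$.

### B. Channel and Buffer Architectures

Time is slotted, and intervals denote sets of integers. The $i$-th transmitted feature is submitted in slot $S_i\ge0$. It was generated in slot $G_i=S_i-b_i$, where $b_i\ge0$, and it is delivered in slot $D_i=S_i+T_i\le S_{i+1}$. The $T_i$ are i.i.d. copies of a positive integer random variable $T$ with mean $\mu<\infty$.

Deliveries are acknowledged immediately. Policies are causal and may be randomized. They do not observe the signal, and $T_i$ is independent of everything decided up to slot $S_i$. The set of ages held by the receiver in slot $t$ is

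$$R_t=\{t-G_i:D_i\le t\}\cap[K].$$

We compare three architectures.

1. **Transmitter buffer** [1]. The $b_i$ are arbitrary. The gain is $q(t-G_i)$ for $D_i\le t<D_{i+1}$.
2. **Receiver buffer.** All $b_i=0$. The receiver selects its best feature, so the gain is $\max_{a\in R_t}q(a)$, or zero if $R_t=\emptyset$.
3. **Both buffers.** The $b_i$ are arbitrary, and the receiver selects its best feature.

The three architectures use the same trained predictor, and buffers of size $K+1$ suffice. The *average gain* of a policy is the $\liminf$, as $n\to\infty$, of its expected gain in $[0,n)$ divided by $n$. Let $V_{\rm tx}$, $V_{\rm rx}$, and $V_{\rm both}$ be the respective suprema over policies. The worst-case value of the transmitter buffer on a given channel is

$$\kappa(T)=\sup_{K,\,q:\ V_{\rm both}>0}\frac{V_{\rm both}}{V_{\rm rx}}.$$

### C. Receivers That Fuse Features

More generally, the gain in slot $t$ may be $f(R_t)$, where $f$ is a non-decreasing set function with $f(\emptyset)=0$. A Bayes receiver that uses all its features has

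$$f(R)=I_L\big(Y_t;(X_{t-a})_{a\in R}\big).$$

The quantities $V_{\rm rx}$ and $V_{\rm both}$ are defined as before. We call $f$ *submodular* if $f(R\cup\{a\})-f(R)$ is non-increasing in $R$ for $a\notin R$. The selecting receiver, $f(R)=\max_{a\in R}q(a)$, is submodular. Unless $f$ is mentioned, the receiver is a selecting one.

**Lemma 1.** *Under the logarithmic loss, the following assertions are true.*

*(a) For every $q:[K]\to[0,1]$, there is a stationary finite-alphabet source whose Bayes receiver has $f(R)=\max_{a\in R}q(a)$ bits.*

*(b) If $X_t$ is a stationary finite-state Markov chain and $Y_t=X_{t-d}$, then the Bayes receiver is submodular.*

*Proof.* See Appendix A. ∎

By part (a), every curve used in our lower bounds comes from an actual source, for which optimal fusion is no better than selection.

## III. Moving the Buffer to the Receiver

**Theorem 1.** *For a single source, the following assertions are true.*

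*(a) For every $q$ and $T$, $V_{\rm tx}\le V_{\rm rx}\le V_{\rm both}$.*

*(b) If $T\equiv\tau$, then $V_{\rm rx}\le\tau V_{\rm tx}$ for every $q$, with equality and $V_{\rm rx}>0$ for some $q$.*

*Proof.* See Appendix B. ∎

Hence, the whole single-source benefit of selection-from-buffer is available without sending a stale feature. The remaining question is the size of the gap between $V_{\rm rx}$ and $V_{\rm both}$. A transmitter buffer separates the time at which a feature is sampled from the time at which the channel is free. A receiver buffer cannot do this.

## IV. Single-source Scheduling with a Receiver Buffer

### A. Valley-shaped Error Curves

We call $q$ *unimodal* if $\{\delta\ge1:q(\delta)>\theta\}$ is an interval for every $\theta\ge0$. This holds when the error first falls and then rises. Define the index

$$\psi(j)=\mathbb E\big[\text{the $j$-th largest of } q(T),q(T+1),q(T+2),\ldots\big].$$

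Let $\Psi(y)=\sum_{j=1}^y\psi(j)$ for integers $y\ge0$, and interpolate linearly between them. The function $\Psi$ is concave, non-decreasing, and bounded.

**Lemma 2.** *For every $q$, unimodal or not, $V_{\rm both}\le\Psi(\mu)/\mu$.*

**Theorem 2.** *If $q$ is unimodal, then $V_{\rm rx}=\beta$, where*

$$\beta=\max_{\ell\in[K]}\frac{\mathbb E\,\Psi(\max\{T,\ell\})}{\mathbb E\max\{T,\ell\}}.\tag{1}$$

*An optimal policy sends a fresh feature in the slots*

$$S_{i+1}=\min\{t\ge D_i:\psi(t-S_i+1)\le\beta\}.\tag{2}$$

*Proof of Lemma 2 and Theorem 2.* See Appendix C. ∎

The index $\psi$ is non-increasing. Hence, (2) is a threshold rule on the time since the last submission, although $q$ is not monotonic. If $q$ is non-increasing, then $\psi(j)=\mathbb E\,q(T+j-1)$, and (2) is the rule of [7].

**Theorem 3.** *The following assertions are true.*

*(a) If $q$ is unimodal, then*

$$V_{\rm both}\le\Big(1+\frac{\mathbb E|T-\mu|}{2\mu}\Big)V_{\rm rx}.\tag{3}$$

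*(b) For every $T$ with integer mean, the factor in (3) is the supremum of $V_{\rm both}/V_{\rm rx}$ over unimodal $q$.*

*Proof.* See Appendix D. ∎

For valley-shaped errors, the transmitter buffer therefore serves only to absorb the randomness of the channel.

### B. Arbitrary Error Curves

Let $x^*=1.146\ldots$ be the positive root of $e^x=2+x$, and let $\kappa^*=2+x^*$. Differentiation shows that

$$\max_{x\ge0}\frac{1-e^{-x}}{1+x}=\frac{1-e^{-x^*}}{1+x^*}=\frac1{\kappa^*}.\tag{4}$$

**Theorem 4.** *Let $f$ be submodular, and let $T$ have finite mean $\mu$. Consider the policy that, in each slot in which the channel is free, sends the current feature with probability $\min\{1,x^*/\mu\}$. Its average gain is at least $V_{\rm both}/\kappa^*$. In particular, $\kappa(T)\le\kappa^*$.*

*Proof.* See Appendix E. ∎

This policy knows only $\mu$, so one transmitter can serve many inference tasks at once with the same guarantee. One might expect that knowing the task would improve the constant. The next theorem shows that it does not.

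**Theorem 5.** *Let $T^{(j)}$ be transmission times with finite means $\mu_j$, such that $T^{(j)}\to\infty$ in probability.*

*(a) $\liminf_j\kappa(T^{(j)})\ge e/(e-1)$.*

*(b) If, in addition, $T^{(j)}/\mu_j\to0$ in probability, then $\kappa(T^{(j)})\to\kappa^*$.*

*Consequently, $\sup_T\kappa(T)=\kappa^*$.*

*Proof.* See Appendix F. ∎

In the extremal task, the useful ages recur every $k$ slots, with a phase that changes from block to block. The slots served by $k$ consecutive features interlock and cover almost all of a long period. Features that are far apart serve essentially independent sets of slots. On a slow channel, fresh features are far apart, which costs the factor $e/(e-1)$. Under the condition in (b), each transmission also risks a long period in which nothing is sampled. Balancing the two losses gives (4).

### C. Geometric Transmission Times

A geometric $T$ describes an erasure channel on which each feature is retransmitted until it is received.

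**Theorem 6.** *Let $f$ be submodular, and let $T$ be geometric on $\{1,2,\ldots\}$. Sending a fresh feature whenever the channel is free achieves an average gain of at least $(1-1/e)V_{\rm both}$. Hence, $\kappa(T)\le e/(e-1)$, and $\kappa(T)\to e/(e-1)$ as $\mu\to\infty$.*

*Proof.* See Appendix G. ∎

## V. Multiple-source Scheduling

Let $m$ sources share the channel, which carries one feature at a time. Source $l$ has weight $w_l>0$ and a submodular gain $f_l$. Its transmission times are i.i.d., with distribution function $F_l$ and finite mean $\mu_l$, and are independent across sources. The objective is the weighted sum of the gains. Define

$$U=\max\ \sum_{l=1}^m w_l\,\mathbb E f_l(Q_l)\quad\text{s.t.}\quad \Pr(a\in Q_l)\le r_lF_l(a)\ \ \forall\, l,a,\qquad\sum_{l=1}^m r_l\mu_l=1.\tag{5}$$

The maximum is over rates $r_l\ge0$ and distributions of random sets $Q_l\subseteq[K]$. For selecting receivers, each $Q_l$ can be replaced by its best element. Then (5) is a linear program in $m(K+1)$ variables.

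> **Algorithm 1: Memoryless Policy with Fresh Features**
>
> 1. Let $(r_l)$ solve (5). Set $x=\min\{x^*,1/\sum_l r_l\}$ and $\lambda_l=xr_l$.
> 2. In each slot in which the channel is free, source $l$ submits its current feature with probability $\lambda_l$. With probability $1-\sum_l\lambda_l$, no source submits.

**Theorem 7.** *Under the above assumptions, every policy with buffers at both ends has a weighted average gain of at most $U$. Algorithm 1 achieves at least $U/\kappa^*$.*

*Proof.* See Appendix E. ∎

The guarantee holds for every finite $m$ and needs no indexability condition. With receiver buffers, Algorithm 1 thus achieves at least $31.7\%$ of the gain of any selection-from-buffer policy, including the Whittle index policy of [1]. By Theorem 5, the constant is already sharp for $m=1$.

## VI. Examples

*A constant delay.* Let $T\equiv2$, and let $q$ be the indicator of $\{3,5\}$. A fresh feature serves one new slot after a gap of 2, and at most two after a longer gap. Hence, $V_{\rm rx}=2/3$. With both buffers, send $X_{4j}$ in slot $4j$ and $X_{4j+1}$ in slot $4j+2$. These features serve slots $4j+3,\ldots,4j+6$, so $V_{\rm both}=1$. Thus, Theorem 3 fails without unimodality.

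*Synergy.* Let $X_t$ be i.i.d. fair bits, $Y_t=X_{t-3}\oplus X_{t-4}$, and $T\equiv2$. Fresh features are never consecutive, so even a Bayes receiver has $V_{\rm rx}=0$. The schedule above gains $1/4$ bit per slot. Thus, Theorem 4 fails without submodularity.

*Log-normal delay.* The evaluations in [1] use $T=\lceil\alpha e^{\sigma Z}/\mathbb Ee^{\sigma Z}\rceil$, with $Z$ standard Gaussian. If $\alpha=e^{\sigma^2}$ and $\sigma\to\infty$, then $T\to\infty$ and $T/\mu\to0$ in probability. By Theorem 5(b), $\kappa(T)\to\kappa^*$ within this family.

The table summarizes the suprema of $V_{\rm both}/V_{\rm rx}$.

| Gain curves | Transmission times | Supremum |
|---|---|---|
| unimodal | constant | $1$ |
| unimodal | any fixed $T$ with integer mean | $1+\mathbb E\lvert T-\mu\rvert/(2\mu)$ |
| unimodal | all | $2$ |
| all | all geometric | $e/(e-1)=1.581\ldots$ |
| all | all | $\kappa^*=3.146\ldots$ |

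For the third row, take $T=n^2+1$ with probability $1/n$ and $T=1$ otherwise, and let $n\to\infty$.

## VII. Conclusions

In this paper, we compared feature buffers at the two ends of a remote inference link. For a single source, the receiver is always at least as good a place for the buffer. A second buffer at the transmitter is worth a factor of at most $2$ in gain for valley-shaped errors, and at most $3.146\ldots$ for arbitrary errors. Both constants are sharp. These factors bound the reduction in error, and do not bound the ratio of the errors themselves. We have not determined $\kappa(T)$ for a general fixed distribution, even a constant one, and we have not treated signal-aware scheduling or multiple channels.

## Appendix

### A. Preliminaries and Proof of Lemma 1

Let $\nu(n)\le n$ be the number of submissions in $[0,n)$. The event $\{S_i<n\}$ is independent of $T_i$. Hence, whenever $\mathbb E|h(T)|<\infty$,

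$$\mathbb E\sum_{i\le\nu(n)}h(T_i)=\mathbb Eh(T)\,\mathbb E\nu(n),\qquad\mathbb E\max_{i\le n}|h(T_i)|=o(n).\tag{6}$$

The second statement follows from $\max_{i\le n}|h(T_i)|\le c+\sum_{i\le n}(|h(T_i)|-c)^+$ by taking $c$ large.

Transmissions do not overlap, so $\sum_{i\le\nu(n)}\min\{T_i,c\}\le n+c$. Applying (6), and letting $n\to\infty$ and then $c\to\infty$, gives

$$\limsup_{n\to\infty}\ \mu\,\mathbb E\nu(n)/n\le1.\tag{7}$$

With several sources, the same argument gives $\limsup_n\sum_l\mu_l\mathbb E\nu_l(n)/n\le1$.

*Proof of Lemma 1(a).* Let $Y_t$ be i.i.d. fair bits, and let $U_t$ be i.i.d. uniform on $[0,1]$ and independent of them. Set $Z_{t,a}=Y_t$ if $U_t<q(a)$, and let $Z_{t,a}$ be an erasure otherwise. Define $X_t=(Z_{t+a,a})_{a\in[K]}$.

The coordinates of $(X_{t-a})_{a\in R}$ consist of $(Z_{t,a})_{a\in R}$ and of variables independent of $(Y_t,U_t)$. They reveal $Y_t$ if $U_t<\max_{a\in R}q(a)$, and reveal nothing about it otherwise.

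*Proof of Lemma 1(b).* Write $\xi_a=X_{t-a}$. Take distinct $a,c\notin R$. We show that adding $c$ to $R$ does not increase the increment $I(\xi_d;\xi_a\mid\xi_R)$. There are three cases.

- If $c=d$, or $c$ lies between $a$ and $d$, the increment becomes zero.
- If $a=d$, or $a$ lies between $c$ and $d$, then $f(R\cup\{a,c\})=f(R\cup\{a\})$, while $f(R\cup\{c\})\ge f(R)$.
- Otherwise, $d$ separates $a$ from $c$. The increment is $H(\xi_a|\xi_R)-H(\xi_a|\xi_R,\xi_d)$. Adding $c$ cannot increase the first term, and it leaves the second unchanged. ∎

### B. Proof of Theorem 1

*(a)* We use the following result of [1] and [2, Theorem 5]. For a bounded error function, a finite buffer, and i.i.d. transmission times of finite mean, the transmitter-buffer architecture has an optimal policy with a constant buffer position $b_i\equiv b$.

Keep the submission times of this policy, but send fresh features. Let the receiver use feature $i$ during $[D_i+b,D_{i+1}+b)$. For $D_i\le t<D_{i+1}$, the age used in slot $t+b$ is $t+b-S_i$. This is the age that the original policy uses in slot $t$. The gain process is only delayed by $b$ slots, and selecting the best feature can only increase it. The inequality $V_{\rm rx}\le V_{\rm both}$ is immediate.

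*(b)* Let $\delta^*$ maximize $q$ on $[\tau,\infty)$. Every delivered feature has age at least $\tau$, so $V_{\rm rx}\le q(\delta^*)$. Sending without waiting from position $b=\delta^*-\tau$ gives $V_{\rm tx}\ge q(\delta^*)/\tau$.

For equality, let $q$ be the indicator of $A=\{\tau+j(2\tau+1):0\le j<\tau\}$. This set contains every residue modulo $\tau$. Sending a fresh feature every $\tau$ slots therefore gives $V_{\rm rx}=1$.

In the transmitter-buffer architecture, each feature is used over an interval of at least $\tau$ consecutive ages. An interval containing $j\ge2$ points of $A$ has length at least $(j-1)(2\tau+1)+1\ge j\tau$. Hence, $V_{\rm tx}\le1/\tau$. ∎

### C. Proofs of Lemma 2 and Theorem 2

For $\theta\ge0$, define

$$A_\theta=\{\delta\ge1:q(\delta)>\theta\},\quad W_\theta(\tau)=|A_\theta\cap[\tau,\infty)|,\quad\Psi_\theta(y)=\mathbb E\min\{y,W_\theta(T)\}.$$

The $j$-th largest value of $q$ on $[\tau,\infty)$ exceeds $\theta$ if and only if $W_\theta(\tau)\ge j$. Therefore,

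$$\Psi(y)=\int_0^\infty\Psi_\theta(y)\,d\theta,\qquad\max_{a\in R_t}q(a)=\int_0^\infty\mathbf 1\{R_t\cap A_\theta\ne\emptyset\}\,d\theta.\tag{8}$$

Only finitely many distinct sets $A_\theta$ occur. Fix $\theta$, and let $C_i=(G_i+A_\theta)\cap[D_i,\infty)$ be the set of slots served by feature $i$. Then $R_t\cap A_\theta\ne\emptyset$ if and only if $t\in\bigcup_iC_i$.

*Proof of Lemma 2.* Let $I_i=(G_i+A_\theta)\cap(S_i,\infty)$ and $M_i=|I_i\setminus\bigcup_{j<i}I_j|$. The number $M_i$ is determined in slot $S_i$, and $\sum_{i\le\nu(n)}M_i\le n+K$.

If a slot of $C_i$ lies in $I_j$ with $j<i$, then it lies in $C_j$, because $D_j\le S_i$. Also, $|C_i|=W_\theta(T_i+b_i)\le W_\theta(T_i)$. Hence,

$$\Big|C_i\setminus\bigcup_{j<i}C_j\Big|\le\min\{M_i,W_\theta(T_i)\}.$$

Since $T_i$ is independent of $(M_i,S_i)$, the expected number of served slots in $[0,n)$ is at most $\mathbb E\sum_{i\le\nu(n)}\Psi_\theta(M_i)$.

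The function $\Psi_\theta$ is concave, non-decreasing, and zero at zero. It therefore has a supporting line $\alpha+\gamma y$ at $y=\mu$ with $\alpha,\gamma\ge0$. The last expectation is at most $\alpha\mathbb E\nu(n)+\gamma(n+K)$. By (7), the long-run fraction of served slots is at most $\alpha/\mu+\gamma=\Psi_\theta(\mu)/\mu$. Integrating over $\theta$ completes the proof. ∎

*Proof of Theorem 2.* Now $b_i=0$, and each nonempty $A_\theta$ is an interval $[u,v]$. Let $g_i=S_{i+1}-S_i$.

The set $C_i$ is the interval of $W_\theta(T_i)$ slots ending at $S_i+v$. All earlier sets end by $S_{i-1}+v$. A slot $t\in C_i$ with $t\le S_{i-1}+v$ belongs to $C_{i-1}$, because $t>D_{i-1}$ and $u\le t-S_{i-1}\le v$. Thus, for $i\ge2$,

$$\Big|C_i\setminus\bigcup_{j<i}C_j\Big|=\min\{g_{i-1},W_\theta(T_i)\}.$$

The first feature, and the slots beyond the horizon, account for at most $2K$ served slots. Taking expectations over $T_i$ and using (8), the expected gain in $[0,n)$ is

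$$\mathbb E\sum_{i<\nu(n)}\Psi(g_i)+O(1).\tag{9}$$

If the $g_i$ are i.i.d., the renewal reward theorem shows that the average gain is $\mathbb E\Psi(g_1)/\mathbb Eg_1$. Hence, $V_{\rm rx}\ge\beta$.

Let $\ell^*=\min\{\ell\ge1:\psi(\ell+1)\le\beta\}$. Then $\ell^*\le K$, because $\psi(K+1)=0$. By concavity, $\Psi(g)-\beta g$ is maximized over integers $g\ge\tau$ at $g=\max\{\tau,\ell^*\}$. Denote the maximum by $h(\tau)$.

The definition of $\beta$ gives $\mathbb Eh(T)\le0$. Comparison with the maximizing $\ell$ in (1) gives $\mathbb Eh(T)\ge0$. Thus, $\mathbb Eh(T)=0$, and policy (2), for which $g_i=\max\{T_i,\ell^*\}$, achieves $\beta$.

Every policy has $g_i\ge T_i$ and $\sum_{i<\nu(n)}g_i\le n$. Therefore,

$$\sum_{i<\nu(n)}\Psi(g_i)\le\beta n+\sum_{i\le\nu(n)}h(T_i)+\max_{i\le n}|h(T_i)|.$$

By (6) and (9), $V_{\rm rx}\le\beta$. ∎

### D. Proof of Theorem 3

The following lemma shows that a transmitter buffer can realize any periodic sampling pattern within the capacity of the channel, provided that the useful ages are large.

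**Lemma 3.** *Let $A$ be a finite set of non-negative integers, and let $C\subseteq[0,N)$ satisfy $|C|\mu<N$. If $q$ is the indicator of $d+A$, then*

$$\liminf_{d\to\infty}V_{\rm both}\ge\frac{|(A+C)\cap[0,N)|}{N}.$$

*Proof.* In slot $(j+1)N$, let the features $X_{jN+c}$, $c\in C$, join a first-come, first-served queue that feeds the channel. The batches form a D/G/1 queue with load less than one. By Lindley's recursion [15], every batch waiting time is stochastically bounded by the supremum of a random walk with negative drift. This supremum is almost surely finite.

Hence, batch $j$ is completely delivered by slot $jN+d$ with a probability that tends to one as $d\to\infty$, uniformly in $j$. On this event, the gain is one in every slot of $jN+d+((A+C)\cap[0,N))$. These sets are disjoint for different $j$. ∎

*Part (a).* Let $P_i$ be i.i.d. on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\mu$, independent of the channel. Use the gaps $g_i=\max\{T_i,P_i\}$. Both $\Psi$ and $y\mapsto\max\{T_i,y\}$ are affine between $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$. Hence,

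$$\mathbb E\Psi(g_1)\ge\mathbb E\Psi(P_1)=\Psi(\mu),\qquad\mathbb Eg_1=\mathbb E\max\{T,\mu\}=\mu+\tfrac12\mathbb E|T-\mu|.$$

By (9), $V_{\rm rx}\ge\Psi(\mu)/\mathbb Eg_1$. Lemma 2 now yields (3).

*Part (b).* Let $q$ be the indicator of $[d,d+\mu)$. Then $\Psi(y)\le\min\{y,\mu\}$. Every random variable $g\ge T$ satisfies $g\ge\min\{g,\mu\}+(T-\mu)^+$. By Theorem 2, for every $d$,

$$V_{\rm rx}\le\frac{\mu}{\mu+\mathbb E(T-\mu)^+}=\Big(1+\frac{\mathbb E|T-\mu|}{2\mu}\Big)^{-1}.$$

Apply Lemma 3 with $A=[0,\mu)$, $C=\{0,\mu,\ldots,(k-1)\mu\}$, and $N=k\mu+1$. It gives $\liminf_dV_{\rm both}\ge k\mu/(k\mu+1)$ for every $k$. Hence, $V_{\rm both}\to1$ as $d\to\infty$. ∎

### E. Proofs of Theorems 4 and 7

We need a form of the correlation-gap inequality of [9], and include its short proof.

**Lemma 4.** *Let $f$ be non-decreasing and submodular with $f(\emptyset)=0$. Let $Q\subseteq[K]$ be random with $\Pr(a\in Q)\le y_a$. Let $Z$ contain each $a$ independently with probability $xy_a\le1$, where $x>0$. Then $\mathbb Ef(Z)\ge(1-e^{-x})\mathbb Ef(Q)$.*

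*Proof.* For $0\le u\le x$, let $Z_u$ contain each $a$ independently with probability $uy_a$, independently of $Q$. Put $v(u)=\mathbb Ef(Z_u)$. Then

$$\begin{aligned}v'(u)&=\sum_ay_a\,\mathbb E\big[f(Z_u\cup\{a\})-f(Z_u\setminus\{a\})\big]\\&\ge\sum_a\Pr(a\in Q)\,\mathbb E\big[f(Z_u\cup\{a\})-f(Z_u)\big]\\&\ge\mathbb E\big[f(Z_u\cup Q)-f(Z_u)\big]\ \ge\ \mathbb Ef(Q)-v(u).\end{aligned}$$

Integrating from $v(0)=0$ gives the result. ∎

*Upper bound in Theorem 7.* Fix a policy, and let $R_{l,t}$ be the set of ages held for source $l$. Choose a sequence of horizons $n$ along which $\mathbb E\nu_l(n)/n\to r_l$ for every $l$, and along which the time-averaged distribution of $R_{l,t}$ converges to that of a random set $Q_l$. By (7) for several sources, $\sum_lr_l\mu_l\le1$.

A transmitted feature has age $a$ in exactly one slot. It is available in that slot only if its transmission time is at most $a$. By (6), the expected number of slots $t<n$ with $a\in R_{l,t}$ is at most $F_l(a)\mathbb E\nu_l(n)$. Thus, $\Pr(a\in Q_l)\le r_lF_l(a)$. After increasing the rates if necessary, we obtain a feasible point of (5). The average gain is therefore at most $U$.

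*Lower bound in Theorem 7.* We realize Algorithm 1 as follows. In every slot $t$, whether or not the channel is free, draw an independent pair $(\omega_t,\tau_t)$. The label $\omega_t$ equals $l$ with probability $\lambda_l$, and equals $0$ otherwise. Given $\omega_t=l$, the duration $\tau_t$ has distribution $F_l$. If the channel is free and $\omega_t=l$, source $l$ submits, and the transmission takes $\tau_t$ slots.

Let $B_t$ indicate that the channel is free in slot $t$. It is a function of the pairs drawn before slot $t$. The free slots form a renewal process with mean spacing $1+\sum_l\lambda_l(\mu_l-1)$. Hence,

$$\frac1n\sum_{t<n}\Pr(B_t=1)\ \longrightarrow\ \pi=\frac1{1+x-\sum_l\lambda_l}.$$

Fix $l$ and $t\ge K$. Let

$$Z=\{a\in[K]:\omega_{t-a}=l,\ \tau_{t-a}\le a\}.$$

This set contains each $a$ independently with probability $xr_lF_l(a)$, and $R_{l,t}=\{a\in Z:B_{t-a}=1\}$. Add the elements of $R_{l,t}$ in increasing order of age. By submodularity,

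$$f_l(R_{l,t})\ge\sum_{a=1}^KB_{t-a}\big[f_l(Z\cap[a])-f_l(Z\cap[a-1])\big].$$

The bracket depends only on the pairs drawn in slots $t-a,\ldots,t-1$. It is therefore independent of $B_{t-a}$. The expectations of the brackets do not depend on $t$, and they sum to $\mathbb Ef_l(Z)$. Averaging over $t$ and applying Lemma 4, the average gain of source $l$ is at least $\pi(1-e^{-x})\mathbb Ef_l(Q_l)$.

If $x=x^*$, then $\pi(1-e^{-x})\ge1/\kappa^*$ by (4). If $x<x^*$, then $\sum_l\lambda_l=1$ and $\pi=1/x$. Since $(1-e^{-x})/x$ is decreasing,

$$\pi(1-e^{-x})\ge\frac{1-e^{-x^*}}{x^*}>\frac1{\kappa^*}.$$

Summing over $l$ proves Theorem 7. For $m=1$, the constraint in (5) forces $r_1=1/\mu$. Hence, $\lambda_1=\min\{1,x^*/\mu\}$ for every $f$, which proves Theorem 4. ∎

### F. Proof of Theorem 5

We first construct the set of useful ages. A set of integers is *$s$-separated* if its distinct elements differ by at least $s$.

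**Lemma 5.** *Fix $k\ge2$. For every sufficiently large multiple $N$ of $k^2$, there is a set $A\subseteq[0,N)$ with $|A|=N/k$ and the following properties.*

*(i) $|(A+[0,k))\cap[0,N)|\ge(1-1/k)N$.*

*(ii) For every $k^2$-separated set $\Gamma\subseteq\mathbb Z$ and every integer $t_0$, with $n_t=|\Gamma\cap(t-N,t]|$,*

$$|(\Gamma+A)\cap[t_0,t_0+N)|\le\sum_{t=t_0}^{t_0+N-1}\Big[1-\Big(1-\frac1k\Big)^{n_t}\Big]+\frac Nk+\frac N{k^2}\,\big|\Gamma\cap[t_0-N,t_0+N)\big|.$$

*Proof.* Divide $[0,N)$ into blocks of $k^2$ consecutive integers. For each block, choose a residue modulo $k$ independently and uniformly. Put into $A$ the $k$ elements of the block that have this residue. Then $|A|=N/k$. The set $A+[0,k)$ contains each block except possibly its first $k$ elements, so (i) holds for every outcome.

For (ii), we may translate so that $t_0=0$ and assume $\Gamma\subseteq[-N,N)$. If $|\Gamma|>k^2$, the last term exceeds $N$, and the inequality is trivial. At most $(2N+1)^{k^2}$ sets $\Gamma$ remain. Fix one of them.

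For each $t$, the points $t-u$ with $u\in\Gamma\cap(t-N,t]$ lie in distinct blocks. Therefore,

$$\Pr(t\in\Gamma+A)=1-(1-1/k)^{n_t}.$$

The sum in (ii) is thus the expectation of the left-hand side.

Changing one residue changes the left-hand side by at most $k|\Gamma|\le k^3$. McDiarmid's inequality [16] states that a function of $M$ independent variables, each affecting it by at most $c$, exceeds its mean by $z$ with probability at most $\exp(-2z^2/(Mc^2))$. With $M=N/k^2$, $c=k^3$, and $z=N/k$, the inequality in (ii) fails for this $\Gamma$ with probability at most $\exp(-2N/k^6)$. For large $N$, we have $(2N+1)^{k^2}\exp(-2N/k^6)<1$. Some outcome therefore satisfies (ii) for all $\Gamma$. ∎

*Step 1: The task.* Fix $k\ge3$, and write $T=T^{(j)}$ and $\mu=\mu_j$. Let $N$ be the smallest multiple of $k^2$ that exceeds $k\mu$. Define

$$c=\frac N{k\mu},\qquad\eta=\frac{\mathbb E(T-N)^+}{\mu}.$$

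Since $T^{(j)}\to\infty$ in probability, we have $\mu\to\infty$, $c\to1$, and $\Pr(T<k^2)\to0$ as $j\to\infty$. For large $j$, take $A$ from Lemma 5, and let $q$ be the indicator of $d+A$. By property (i) and Lemma 3 with $C=[0,k)$, we can choose $d\ge1$ so that

$$V_{\rm both}\ge1-2/k.\tag{10}$$

*Step 2: A bound for every policy that sends fresh features.* Slot $t+d$ has gain one only if $t\in S_i+A$ for some $i$. The total gain in $[0,n)$ is therefore at most $|\bigcup_i(S_i+A)\cap[0,n)|$. Let $n$ be a multiple of $N$, write $\nu=\nu(n)$, and set

$$\Gamma=\{S_i:i=1\ \text{or}\ T_{i-1}\ge k^2\}.$$

This set is $k^2$-separated, because $S_i-S_{i-1}\ge T_{i-1}$. By (6), the expected number of submissions in $[0,n)$ outside $\Gamma$ is at most $\Pr(T<k^2)\mathbb E\nu$. Each of them serves at most $N/k$ slots.

Let $\alpha,\gamma\ge0$ satisfy $1-e^{-y}\le\alpha+\gamma y$ for all $y\ge0$. Since $1-1/k\ge e^{-1/(k-1)}$,

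$$1-\Big(1-\frac1k\Big)^{n_t}\le\alpha\,\mathbf 1\{n_t>0\}+\frac{\gamma\,n_t}{k-1}.$$

We have $\sum_{t<n}n_t\le N\nu$. Moreover, $n_t=0$ for all $t\in[S_i+N,D_i)$. These intervals are disjoint, and for $i<\nu$ they lie in $[0,n)$. Hence,

$$\sum_{t<n}\mathbf 1\{n_t>0\}\le n-\sum_{i\le\nu}(T_i-N)^++\max_{i\le n}T_i.$$

Sum property (ii) over $t_0=0,N,\ldots,n-N$. Each point of $\Gamma\cap[0,n)$ is counted at most twice in its last term. Taking expectations and using (6), the expected gain in $[0,n)$ is at most

$$\alpha n+\frac nk+\mathbb E\nu\Big[\frac{\gamma N}{k-1}-\alpha\,\mathbb E(T-N)^++\frac{2N}{k^2}+\frac Nk\Pr(T<k^2)\Big]+o(n).$$

Dividing by $n$ and applying (7) gives, for every $d$,

$$V_{\rm rx}\le\alpha+\frac1k+\Big[\frac{\gamma ck}{k-1}-\alpha\eta+\frac{2c}k+c\Pr(T<k^2)\Big]^+.\tag{11}$$

*Step 3: Part (a).* The tangent to $1-e^{-y}$ at $y=1$ has $\alpha=1-2/e$ and $\gamma=1/e$. Since $\eta\ge0$, (11) gives

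$$\limsup_jV_{\rm rx}\le1-\frac2e+\frac{k}{e(k-1)}+\frac3k.$$

Combine this with (10) and let $k\to\infty$ to obtain (a).

*Step 4: Part (b).* If $T/\mu\to0$ in probability, bounded convergence gives $1-\eta=\mathbb E\min\{T/\mu,ck\}\to0$. By (4), we may take $\alpha=\gamma=1/\kappa^*$. Then (11) gives

$$\limsup_jV_{\rm rx}\le\frac1{\kappa^*}+\frac1{\kappa^*(k-1)}+\frac3k.$$

Combining this with (10) and letting $k\to\infty$ yields $\liminf_j\kappa(T^{(j)})\ge\kappa^*$. Theorem 4 gives the matching upper bound. The log-normal family in Section VI satisfies both hypotheses, so $\sup_T\kappa(T)=\kappa^*$. ∎

### G. Proof of Theorem 6

Realize the channel by i.i.d. Bernoulli$(1/\mu)$ variables $\xi_t$, $t\in\mathbb Z$. A feature submitted in slot $S$ is delivered in the first slot $t>S$ with $\xi_t=1$. A decision in slot $u$ depends only on $(\xi_t)_{t\le u}$ and on independent randomization.

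Let $J_t=\min\{j\ge0:\xi_{t-j}=1\}$, and let $\rho_j=\Pr(J_t=j)$. If $J_t\ge K$, then $R_t=\emptyset$. For $j<K$, define

$$Q_t^j=\{t-G_i:S_i<t-j\}\cap[K]\ \subseteq\ (j,K].$$

On the event $\{J_t=j\}$, we have $R_t\subseteq Q_t^j$. This event depends only on $\xi_{t-j},\ldots,\xi_t$, so it is independent of $Q_t^j$. Thus, every policy with both buffers satisfies

$$\mathbb Ef(R_t)\le\sum_{j<K}\rho_j\,\mathbb Ef(Q_t^j).$$

Pass to a sequence of horizons along which the time-averaged distribution of each $Q_t^j$ converges to that of a random set $Q^j$. Each transmitted feature has age $a$ in only one slot. Hence, (7) gives $\Pr(a\in Q^j)\le\mathbf 1\{a>j\}/\mu$. The average gain of the policy is at most $\sum_{j<K}\rho_j\mathbb Ef(Q^j)$.

The zero-wait policy submits a fresh feature in every slot $t\ge1$ with $\xi_t=1$. For $t>K$, conditionally on $J_t=j$, its receiver holds the ages

$$\{a\in(j,K]:\xi_{t-a}=1\}.$$

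This set contains each $a\in(j,K]$ independently with probability $1/\mu$. By Lemma 4 with $x=1$, the conditional expected gain is at least $(1-1/e)\mathbb Ef(Q^j)$. Summing over $j$ with weights $\rho_j$ proves the guarantee.

Finally, a geometric $T$ tends to infinity in probability as $\mu\to\infty$. Theorem 5(a) then gives $\kappa(T)\to e/(e-1)$. ∎
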